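# Strong and Almost Everywhere Convergence via Γ-Duality with a Dragged Anchor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marques Alves and Melo proved that their Γ-Algorithm converges strongly to the projection of the starting point onto a nonempty closed convex set, provided that asymptotic complementarity holds and all weak cluster points are feasible. We let the iterates drag the center of the quadratic objective a short distance, by an explicit rule that stores $O(\log k)$ vectors at iteration $k$. A dual ascent condition then forces strong convergence without either of those hypotheses. In $L^2$ it also forces convergence almost everywhere, with a square integrable majorant. For coherent sequences of operators with a common fixed point, the limit is a common fixed point, and it can be placed within any relative distance $\varepsilon>0$ of the projection. In $L^2[0,1]$, no deterministic online method combines almost everywhere convergence with $\varepsilon=0$, and the best constant in the maximal inequality is of order $\log(1/\varepsilon)$.

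**Key words:** Γ-duality · convex feasibility · strong convergence · almost everywhere convergence · maximal inequality.

**Mathematics Subject Classification:** 49N15 · 47J25 · 65K10 · 42C15.

## 1 Introduction

In control, inverse problems and partial differential equations, the iterates of an algorithm are functions, and they can approach a solution in several senses. The standard projection and proximal methods converge weakly, and the examples of Güler [1] and Hundal [2] show that they need not converge in norm. Norm convergence has its own limitation: a sequence that converges in $L^2$ may diverge at every point.

The passage from weak to norm convergence is well understood. The constructions of Haugazeau [3] and of Solodov and Svaiter [4] were turned into a general principle by Bauschke and Combettes [5]. Using Svaiter's Γ-duality [6], Marques Alves and Melo [7, Theorem 4.1] identified the mechanism behind it. Dual feasibility, asymptotic complementarity and feasibility of the weak cluster points together give norm convergence to the projection $P_C(x^0)$ of the starting point onto the feasible set. Later developments are surveyed in [8], and a stochastic version appears in [9]. Bauschke, Chen and Wang [10] dispense with demiclosedness by keeping all previous cuts. These results concern norm convergence, and the two-half-space method can be sublinear even for a very simple problem [11].

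The pointwise theorems that we know require operators compatible with the order of $L^2$. They cover products of conditional expectations [12, 13] and certain averages of order preserving nonlinear maps [14]. We know of no earlier method that guarantees almost everywhere convergence for general convex feasibility problems.

Here we strengthen the principle of [7]. We replace the center $x^0$ of the objective by an *anchor* $u^k$, which the iterates drag with a small weight $c$. For a nonempty feasible set $C$ we prove the following.

- If $c>0$ is small and the multipliers satisfy a dual ascent condition, the iterates converge in norm. In $L^2$ they also converge almost everywhere and satisfy a maximal inequality. Neither complementarity nor a hypothesis on cluster points is needed (Theorem 4.1). The second part of that theorem contains [7, Theorem 4.1] as the case $c=0$.
- The dragged versions of both algorithms of [5] satisfy the ascent condition, and their limits are feasible under a weakened form of coherence (Theorem 5.1). The dragged Fejér method converges linearly under a linear error bound (Proposition 5.1).
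- For coherent operators, the limit can be placed within $\varepsilon\operatorname{dist}(x^0,C)$ of $P_C(x^0)$ for any $\varepsilon>0$. This loss is unavoidable in $L^2[0,1]$: every deterministic online method that always converges to $P_C(x^0)$ diverges almost everywhere on some problem. The optimal constant in the maximal inequality is of order $\log(1/\varepsilon)$ (Theorems 6.1 and 6.2).

Several ideas come from elsewhere. The anchor is built from the stop operators of hysteresis theory [15], whose relation to truncated variation is studied in [16]. Our length estimate is modeled on Moreau's argument for fixed point sets with interior [17]. The maximal estimate is an analogue of the pathwise Doob inequality of [18], and the variation estimate uses a splitting into a small part and a part of bounded variation, as in [19]. Choosing a deterministic sequence so that it obeys martingale laws is the idea of defensive forecasting [20]. Section 6 uses Menshov's examples and the Rademacher–Menshov dyadic argument [21, 22].

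Section 2 collects the background. Section 3 proves an inequality valid for arbitrary sequences, and Section 4 derives the convergence principle from it. Section 5 treats concrete algorithms, and Section 6 addresses optimality.

## 2 Preliminaries and Notation

Throughout, $\mathcal H$ is a real Hilbert space and $C\subset\mathcal H$ is nonempty, closed and convex. We write $\mathcal B(x^k)$ for the set of weak cluster points of $\{x^k\}$. The projector onto $C$ is nonexpansive and satisfies

$$\langle x-P_C(x),\,z-P_C(x)\rangle\le0,\qquad\forall x\in\mathcal H,\ z\in C. \tag{1}$$

We fix a measure space $(\Omega,\mu)$ and a linear operator $A:\mathcal H\to L^2(\mu)$ with $\|A\|\le1$. Pointwise statements concern the functions $Ax^k$. The main case is $\mathcal H=L^2(\mu)$ with $A=I$, and one may take $A=0$ if only norm convergence matters. Countably many bounded operators can be handled at once, by rescaling them and taking the disjoint union of the measure spaces.

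A sequence $\{a^k\}$ in a normed space has *finite $q$-variation* if the sums $\sum_l\|a^{k_{l+1}}-a^{k_l}\|^q$ are bounded uniformly over all finite choices $k_0<k_1<\cdots$. Such a sequence is Cauchy.

### 2.1 Basic Facts on Γ-Duality

Let $\Gamma$ be the space of continuous affine functions on $\mathcal H$, and let $\Gamma(C)$ consist of those that are nonpositive on $C$. The dual function for the problem of projecting $u$ onto $C$ is

$$\varphi_u(\xi)=\min_{x\in\mathcal H}\ \tfrac12\|x-u\|^2+\xi(x),\qquad\xi\in\Gamma.$$

The minimizer is $u-\nabla\xi$, and completing the square gives

$$\tfrac12\|x-u\|^2+\xi(x)=\varphi_u(\xi)+\tfrac12\|x-(u-\nabla\xi)\|^2,\qquad\forall x\in\mathcal H. \tag{2}$$

The result that we extend is the following.

**Theorem 2.1** ([7, Theorem 4.1]). *Let $\xi^0=0$, $\xi^k\in\Gamma(C)$ and $x^k=x^0-\nabla\xi^k$. If $\xi^k(x^k)\to0$, then $\{x^k\}$ is bounded, and it converges strongly to $P_C(x^0)$ exactly when $\mathcal B(x^k)\subset C$.*

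### 2.2 Basic Facts on Coherent Sequences and Orthogonal Series

As in [5], put $H(x,y)=\{z:\langle z-y,x-y\rangle\le0\}$. The class $\mathcal T$ consists of the maps $T:\mathcal H\to\mathcal H$ with $\operatorname{Fix}T\subset H(x,Tx)$ for all $x$. It contains projectors, resolvents of maximal monotone operators and subgradient projectors. For $T\in\mathcal T$, the set $\operatorname{Fix}T=\bigcap_xH(x,Tx)$ is closed and convex.

**Definition 2.1.** A sequence $\{T_k\}\subset\mathcal T$ is *coherent* [5] if $\mathcal B(y^k)\subset\bigcap_k\operatorname{Fix}T_k$ for every bounded sequence $\{y^k\}$ such that

$$\sum_k\|y^{k+1}-y^k\|^2<\infty\quad\text{and}\quad\sum_k\|y^k-T_ky^k\|^2<\infty.$$

We call it *norm-coherent* if this is required only of strongly convergent sequences $\{y^k\}$.

The next two classical facts are used only for the lower bounds.

**Theorem 2.2** (Menshov [21]; see also [22]).

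*a) There are an orthonormal sequence $\{\phi_i\}$ in $L^2[0,1]$ and $\{a_i\}\in\ell^2$ such that $\sum_ia_i\phi_i$ diverges almost everywhere.*

*b) There is $\alpha>0$ such that, for every $N\ge2$, some orthonormal $\phi_1,\dots,\phi_N\in L^2[0,1]$ and some numbers $a_i$ with $\sum_{i\le N}a_i^2=1$ satisfy*

$$\Big\|\max_{n\le N}\Big|\sum_{i\le n}a_i\phi_i\Big|\Big\|\ge\alpha\log N.$$

## 3 Stop Operators and a Pathwise Inequality

A *system of stops* is a countable family, indexed by $j$, of the following data:

- a weight $c_j\ge0$, with total weight $c:=\sum_jc_j<\infty$;
- a linear operator $A_j$ from $\mathcal H$ to a Hilbert space $\mathcal G_j$, with $\|A_j\|\le1$;
- closed convex subsets $K_j^1\subset K_j^2\subset\cdots$ of $\mathcal G_j$, all containing $0$.

Given any sequence $\{x^k\}\subset\mathcal H$, put $v^0=0$ and $v^k=x^k-x^{k-1}$, and define

$$s_j^0=0,\qquad s_j^k=P_{K_j^k}\big(s_j^{k-1}+A_jv^k\big),\qquad w_j^k=A_jx^k-s_j^k, \tag{3}$$

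$$u^0=x^0,\qquad u^{k+1}=x^0+\sum_jc_jA_j^*s_j^k,\qquad y^k=x^k+u^{k+1}-u^k. \tag{4}$$

Thus $s_j^k$ accumulates the increments of the sequence for as long as it can do so inside $K_j^k$.

The vector $w_j^k-w_j^{k-1}$ is the residual of the projection in (3), and $0\in K_j^k$. Also $s_j^{k-1}\in K_j^k$, so that $\|s_j^k-s_j^{k-1}\|\le\|v^k\|$. Hence the series in (4) converges absolutely, and by (1),

$$\delta_j^k:=\langle s_j^k,\,w_j^k-w_j^{k-1}\rangle\ge0,\qquad\|y^k-x^k\|\le c\|v^k\|. \tag{5}$$

For $\theta\in\,]0,1]$ and $z\in\mathcal H$, set

$$R_n(z)=\|x^0-z\|^2+\sum_{k=0}^{n-1}\Big(\|x^{k+1}-z\|^2-\|y^k-z\|^2+\theta\|x^{k+1}-y^k\|^2\Big). \tag{6}$$

**Proposition 3.1.** *Suppose that $c\le\theta/8$. For all $x^0,\dots,x^n,z\in\mathcal H$,*

$$\frac34\|x^n-z\|^2+\frac\theta2\sum_{k=1}^n\|v^k\|^2+\sum_jc_j\Big(\|w_j^n-A_jz\|^2+2\sum_{k=1}^n\delta_j^k\Big)\le R_n(z), \tag{7}$$

$$\|u^{n+1}-x^0\|^2\le2c\,R_n(z). \tag{8}$$

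*Proof.* Both inequalities are invariant under a common translation of the $x^k$ and $z$, so we take $z=0$. Write $V=\sum_{k=1}^n\|v^k\|^2$, and let $E$ denote the sum over $j$ in (7).

Since $s_j^k-s_j^{k-1}=A_jv^k-(w_j^k-w_j^{k-1})$ and $A_jx^k=w_j^k+s_j^k$,

$$\begin{aligned}
2\langle s_j^k-s_j^{k-1},A_jx^k\rangle
&=2\langle A_jv^k,A_jx^k\rangle-2\langle w_j^k-w_j^{k-1},w_j^k\rangle-2\delta_j^k\\
&\le\|A_jx^k\|^2-\|A_jx^{k-1}\|^2+\|v^k\|^2-\|w_j^k\|^2+\|w_j^{k-1}\|^2-2\delta_j^k.
\end{aligned}$$

Multiply by $c_j$ and sum over $j$ and $1\le k\le n$. As $w_j^0=A_jx^0$, this gives

$$2\sum_{k=1}^n\langle y^k-x^k,x^k\rangle\le c\|x^n\|^2+cV-E.$$

Using $y^0=x^0$ and (5), we obtain

$$\sum_{k=0}^n\big(\|y^k\|^2-\|x^k\|^2\big)\le c\|x^n\|^2+(c+c^2)V-E. \tag{9}$$

Next, $x^{k+1}-y^k=v^{k+1}-(y^k-x^k)$, so (5) and Minkowski's inequality yield

$$\sum_{k=0}^{n-1}\|x^{k+1}-y^k\|^2\ge(1-c)^2V.$$

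Again by (5),

$$\|y^n\|^2\ge\|x^n\|^2-2c\|x^n\|\,\|v^n\|\ge(1-c)\|x^n\|^2-cV.$$

Rearranging (6) and inserting (9) and the last two estimates, we find

$$\begin{aligned}
R_n(0)&=\|y^n\|^2-\sum_{k=0}^n\big(\|y^k\|^2-\|x^k\|^2\big)+\theta\sum_{k=0}^{n-1}\|x^{k+1}-y^k\|^2\\
&\ge(1-2c)\|x^n\|^2+\big(\theta(1-c)^2-2c-c^2\big)V+E.
\end{aligned}$$

Here $1-2c\ge3/4$ and $\theta(1-c)^2-2c-c^2\ge\theta-4c\ge\theta/2$, which proves (7).

Finally, $s_j^n=A_jx^n-w_j^n$. Two applications of the Cauchy–Schwarz inequality give

$$\|u^{n+1}-x^0\|^2\le\big(c\|x^n\|+\sqrt{cE}\big)^2\le\big(\tfrac43c^2+c\big)\big(\tfrac34\|x^n\|^2+E\big)\le2cR_n(0).\qquad\square$$

We now choose stops for which the left side of (7) controls oscillations.

**Definition 3.1.** The *standard system* of weight $c$ consists of:

a) two *cone stops*, each of weight $c/4$, with operator $A$ and the constant sets $\{s\in L^2(\mu):s\le0\}$ and $\{s\in L^2(\mu):s\ge0\}$;

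b) for each $i\ge1$, a *ball stop* with operator $I$ and set $\{s\in\mathcal H:\|s\|\le2^{-i}\}$;

c) for each $i\ge1$, a *box stop* with operator $A$ and set $\{s\in L^2(\mu):|s|\le2^{-i}\text{ a.e.}\}$.

The ball and box stops of level $i$ each have weight $c/(4i(i+1))$. They use the indicated set for $k>2^i$ and the set $\{0\}$ for $k\le2^i$.

Every projection in (3) is then a truncation or a rescaling. At iteration $k\ge1$, at most $2+2\log_2k$ of the vectors $s_j^k$ are nonzero.

**Lemma 3.1.** *Let $\{a^k\}$ be a sequence in a normed space and let $M\ge0$. Suppose that for each $i\ge1$ there is a sequence $\{b_i^k\}$ with*

$$\sup_k\|a^k-b_i^k\|\le2^{-i},\qquad\sum_{k>2^i}\|b_i^k-b_i^{k-1}\|\le Mi(i+1)2^i.$$

*Then $\{a^k\}$ has finite $q$-variation for every $q>2$.*

*Proof.* The case $i=1$ shows that $\{a^k\}$ has finite diameter $D$. Fix $k_0<k_1<\cdots$. If $\|a^{k_{l+1}}-a^{k_l}\|>3\cdot2^{-i}$, then $\|b_i^{k_{l+1}}-b_i^{k_l}\|>2^{-i}$. At most $2^i$ indices $l$ have $k_l<2^i$. The number of increments larger than $3\cdot2^{-i}$ is therefore at most $N_i:=2^i+Mi(i+1)4^i$. Grouping the increments by size,

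$$\sum_l\|a^{k_{l+1}}-a^{k_l}\|^q\le N_1D^q+\sum_{i\ge2}N_i\,6^q\,2^{-iq}<\infty.\qquad\square$$

**Proposition 3.2.** *Use the standard system with $0<c\le\theta/8$, and let $\{x^k\}\subset\mathcal H$ be arbitrary.*

*a) For all $n$ and $z$, $\ \big\|\max_{k\le n}|A(x^k-z)|\big\|^2\le4R_n(z)/c$.*

*b) Suppose that $R:=\sup_nR_n(z)<\infty$ for some $z$. Then $\{x^k\}$ has finite $q$-variation for every $q>2$, and so does $\{(Ax^k)(t)\}$ for almost every $t\in\Omega$.*

*Proof.* Note that $s_j^{k-1}+A_jv^k=A_jx^k-w_j^{k-1}$. For the two cone stops, (3) therefore becomes

$$w_+^k=\max\{w_+^{k-1},Ax^k\},\qquad w_-^k=\min\{w_-^{k-1},Ax^k\},$$

with $w_\pm^0=Ax^0$. Hence, pointwise,

$$\max_{k\le n}|A(x^k-z)|^2\le|w_+^n-Az|^2+|w_-^n-Az|^2,$$

and a) follows from (7).

Consider the ball stop $j$ of level $i$, and let $k>2^i$. If the residual of the projection is nonzero, it is a positive multiple of $s_j^k$, and $\|s_j^k\|=2^{-i}$. Thus $\delta_j^k=2^{-i}\|w_j^k-w_j^{k-1}\|$. By (7), Lemma 3.1 applies with $a^k=x^k$, $b_i^k=w_j^k$ and $M=2R/c$.

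Now write $b_i^k$ for the sequence $w_j^k$ of the box stop of level $i$. The same reasoning, applied pointwise, gives $\delta_j^k=2^{-i}\int|b_i^k-b_i^{k-1}|\,d\mu$ for $k>2^i$. By (7) and monotone convergence, the function

$$M(t)=\sum_{i\ge1}\frac{2^{-i}}{i(i+1)}\sum_{k>2^i}|b_i^k(t)-b_i^{k-1}(t)|$$

has integral at most $2R/c$. Outside a single null set, $M(t)$ is finite and $|(Ax^k)(t)-b_i^k(t)|\le2^{-i}$ for all $i$ and $k$. Lemma 3.1 applies at every such $t$. $\square$

## 4 A Strong and Pointwise Convergence Principle in the Setting of Γ-Duality

All algorithms below use the standard system.

**Γ-Algorithm with a Dragged Anchor:**

0) Choose $x^0\in\mathcal H$ and $c\ge0$. Put $u^0=x^0$, $\xi^0=0$ and $k=0$.

1) Compute $x^k=\arg\min_x\frac12\|x-u^k\|^2+\xi^k(x)=u^k-\nabla\xi^k$.

2) Compute the stops $s_j^k$ and the anchor $u^{k+1}$ from (3) and (4).

3) Select $\xi^{k+1}\in\Gamma(C)$, increase $k$ by one and return to 1.

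For $c=0$ the anchor stays at $x^0$, and this is the Γ-Algorithm of [7]. The *dual gain* of step 3 is

$$g_k=\varphi_{u^{k+1}}(\xi^{k+1})-\varphi_{u^{k+1}}(\xi^k).$$

**Definition 4.1.** A run satisfies the *ascent condition* with constants $\theta\in\,]0,1]$ and $\beta\ge0$ if

$$\sum_{k=0}^{n-1}g_k\ \ge\ \frac\theta2\sum_{k=0}^{n-1}\|\nabla\xi^{k+1}-\nabla\xi^k\|^2-\beta,\qquad\forall n\ge1. \tag{10}$$

This is a quantitative form of the dual increase that [7, Proposition 3.3] associates with Fejér monotonicity. We can now state the main result.

**Theorem 4.1** (Dual principle for strong and pointwise convergence). *Consider a run of the algorithm above, and put $p=P_C(x^0)$.*

**I.** *Suppose that (10) holds and that $0<c\le\theta/8$. Let $R=\|x^0-p\|^2+2\beta$. Then:*

*i) $\{x^k\}$ converges strongly to some $\bar x\in\mathcal H$, and $\sum_k\|x^{k+1}-x^k\|^2\le2R/\theta$;*

*ii) $Ax^k\to A\bar x$ almost everywhere, and*

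$$\Big\|\sup_k|A(x^k-p)|\Big\|\le2\sqrt{R/c};$$

*iii) for every $q>2$, the sequence $\{x^k\}$ has finite $q$-variation, and so does $\{(Ax^k)(t)\}$ for almost every $t$;*

*iv) $\|u^k-x^0\|\le\sqrt{2cR}$ for all $k$.*

**II.** *Let $c\ge0$ be arbitrary, and do not assume (10). Suppose that $\liminf_k\xi^k(x^k)\ge0$ and that $\rho:=\limsup_k\|u^k-x^0\|$ is finite. Then $\{x^k\}$ is bounded. If also $\mathcal B(x^k)\subset C$, then $\limsup_k\|x^k-p\|\le\rho$.*

*Proof.* By (4), $y^k=u^{k+1}-\nabla\xi^k$, while $x^{k+1}=u^{k+1}-\nabla\xi^{k+1}$. In particular, $\|x^{k+1}-y^k\|=\|\nabla\xi^{k+1}-\nabla\xi^k\|$. Write (2) with $u=u^{k+1}$ for each of the two multipliers, and subtract:

$$(\xi^{k+1}-\xi^k)(z)=g_k+\tfrac12\|x^{k+1}-z\|^2-\tfrac12\|y^k-z\|^2,\qquad\forall z\in\mathcal H. \tag{11}$$

Insert this in (6) with $z=p$. Since $\xi^0=0$ and $\xi^n(p)\le0$, condition (10) gives

$$R_n(p)=\|x^0-p\|^2+2\xi^n(p)-\sum_{k=0}^{n-1}\big(2g_k-\theta\|x^{k+1}-y^k\|^2\big)\le R.$$

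Proposition 3.2 b) now gives iii). Hence $\{x^k\}$ converges strongly to some $\bar x$, and $\{Ax^k\}$ converges almost everywhere. Its pointwise limit agrees with its $L^2$ limit $A\bar x$. The bounds in i) and iv) follow from (7) and (8). The bound in ii) follows from Proposition 3.2 a) and monotone convergence.

For part II, dual feasibility gives $0\ge\xi^k(p)=\xi^k(x^k)+\langle u^k-x^k,p-x^k\rangle$. Therefore

$$\|x^k-p\|^2\le\langle x^0-p,\,x^k-p\rangle+\|u^k-x^0\|\,\|x^k-p\|-\xi^k(x^k).$$

This shows that $L:=\limsup_k\|x^k-p\|$ is finite. If $\mathcal B(x^k)\subset C$, then weak sequential compactness and (1) give $\limsup_k\langle x^0-p,x^k-p\rangle\le0$. Thus $L^2\le\rho L$, and so $L\le\rho$. $\square$

**Remark 4.1.** For $c=0$ we have $\rho=0$, and part II gives Theorem 2.1. In part I, the ascent condition takes the place of complementarity. We do not claim that complementarity implies it. What makes it useful is that it holds for the Fejér updates as well as the Haugazeau updates, as we show next.

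## 5 Fejér and Haugazeau Type Methods with a Dragged Anchor

Let $\{T_k\}\subset\mathcal T$, and assume that $C=\bigcap_k\operatorname{Fix}T_k$ is nonempty. Put $d=\operatorname{dist}(x^0,C)$.

**Algorithm A:**

0) Choose $x^0$ and $\lambda\in\,]0,2[$. Put $\theta=\min\{1,(2-\lambda)/\lambda\}$, choose $c\in\,]0,\theta/8]$ and put $k=0$.

1) Compute $y^k$ from (3) and (4).

2) Put $x^{k+1}=y^k+\lambda(T_ky^k-y^k)$, increase $k$ by one and return to 1.

**Algorithm B:**

0) Choose $x^0$ and $c\in\,]0,1/8]$. Put $\theta=1$ and $k=0$.

1) Compute $u^{k+1}$ and $y^k$ from (3) and (4).

2) Let $x^{k+1}$ be the projection of $u^{k+1}$ onto $H(u^k,x^k)\cap H(y^k,T_ky^k)$. Increase $k$ by one and return to 1.

Each iteration evaluates one operator once. Setting $c=0$ would give the two algorithms of [5].

**Theorem 5.1.** *Algorithms A and B are well defined, and their iterates satisfy i)–iv) of Theorem 4.1 with $R=d^2$. If $\{T_k\}$ is norm-coherent, then the limit $\bar x$ belongs to $C$. In that case, Algorithm B also satisfies*

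$$\|\bar x-P_C(x^0)\|\le\sqrt{2c}\;d.$$

*Proof.* We exhibit multipliers that satisfy (10) with $\beta=0$. For any run of the Γ-Algorithm with a dragged anchor, taking $z=x^{k+1}$ in (11) gives

$$g_k=\tfrac12\|x^{k+1}-y^k\|^2+(\xi^{k+1}-\xi^k)(x^{k+1}). \tag{12}$$

For Algorithm A, define

$$\gamma^k(x)=\langle y^k-T_ky^k,\,x-T_ky^k\rangle,\qquad\xi^0=0,\qquad\xi^{k+1}=\xi^k+\lambda\gamma^k.$$

These functions belong to $\Gamma(C)$, and $x^k=u^k-\nabla\xi^k$ by induction. Since $\gamma^k(x^{k+1})=(1-\lambda)\|y^k-T_ky^k\|^2$, formula (12) gives

$$g_k=\frac{2-\lambda}{2\lambda}\|x^{k+1}-y^k\|^2\ge\frac\theta2\|x^{k+1}-y^k\|^2.$$

For later use, we note that this and (11) imply

$$\|x^{k+1}-z\|^2+\theta\|x^{k+1}-y^k\|^2\le\|y^k-z\|^2,\qquad\forall z\in H(y^k,T_ky^k). \tag{13}$$

For Algorithm B, induction and (1) show that $C\subset H(u^k,x^k)$, so each projection exists. Define $\xi^k(x)=\langle u^k-x^k,x-x^k\rangle$. Then $\xi^0=0$, $\xi^k\in\Gamma(C)$ and $x^k=u^k-\nabla\xi^k$. Moreover, $\xi^k(x^k)=0$ and $\xi^k(x^{k+1})\le0$. By (12), $g_k\ge\frac12\|x^{k+1}-y^k\|^2$.

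Part I of Theorem 4.1 thus applies to both algorithms. By i) and (5), $y^k\to\bar x$, and the sequences $\|y^{k+1}-y^k\|$ and $\|x^{k+1}-y^k\|$ are square summable. In Algorithm A, $\|y^k-T_ky^k\|=\lambda^{-1}\|x^{k+1}-y^k\|$. In Algorithm B, $\|y^k-T_ky^k\|\le\|x^{k+1}-y^k\|$, because $T_ky^k$ is the point of $H(y^k,T_ky^k)$ nearest to $y^k$. Norm-coherence therefore gives $\bar x\in C$. The last assertion follows from iv) and part II. $\square$

**Example 5.1.** The following sequences are norm-coherent, so Theorem 5.1 applies to them whenever the underlying problem has a solution.

a) Projectors onto countably many closed convex sets, in any order in which each set occurs infinitely often. This follows from continuity of the projectors.

b) Resolvents $(I+\lambda_kB)^{-1}$ of a maximal monotone operator $B$, with $\inf_k\lambda_k>0$. Indeed, $(y^k-T_ky^k)/\lambda_k\in B(T_ky^k)$, and the graph of $B$ is closed.

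c) Subgradient projectors for the inequality $f(x)\le0$, with $f:\mathcal H\to\mathbb R$ convex and continuous. Since $\partial f$ is locally bounded, $\max\{f(y^k),0\}=O(\|y^k-T_ky^k\|)$ along any strongly convergent sequence.

**Remark 5.1.** For $k\geq1$, Algorithm A evaluates $T_k$ at

$$y^k=x^k+\sum_jc_jA_j^*(s_j^k-s_j^{k-1}).$$

If every $A_j$ were the identity and every $K_j^k$ the whole space, this would be the inertial point $x^k+c(x^k-x^{k-1})$ of Alvarez and Attouch [23]. The algorithm can thus be viewed as an inertial method whose accumulated momentum is truncated at many scales. With $c=0$ it includes alternating projections, so Hundal's example [2] shows that Theorem 4.1 i) needs $c>0$.

The next result contrasts with the sublinear behavior of Haugazeau's method found in [11].

**Proposition 5.1.** *In Algorithm A, suppose that $\operatorname{dist}(y^k,C)\le\kappa\|y^k-T_ky^k\|$ for some $\kappa>0$ and all $k$. Then $\bar x\in C$, and $\|x^k-\bar x\|=O(r^k)$ for some $r\in\,]0,1[$.*

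*Proof.* Fix $l\ge1$ and let $z=P_C(x^l)$. Apply Proposition 3.1 to the shifted sequence $\{x^{l-1+k}\}_{k\ge0}$ and the sets $K_j^{l-1+k}-s_j^{l-1}$, $k\geq1$, which increase and contain $0$. The resulting stops are $s_j^{l-1+k}-s_j^{l-1}$. The resulting $y$-sequence is $x^{l-1},y^l,y^{l+1},\dots$.

By (13), every summand of (6) after the first is nonpositive. Letting $n\to\infty$ in (7), we get

$$V_l:=\sum_{k\ge l}\|v^k\|^2\le\frac2\theta\operatorname{dist}(x^l,C)^2+2\|v^l\|^2.$$

The error bound and (5) give

$$\operatorname{dist}(x^l,C)\le c\|v^l\|+\frac\kappa\lambda\big(\|v^{l+1}\|+c\|v^l\|\big).$$

In particular, $\bar x\in C$. The two estimates also give a constant $M>1$, independent of $l$, such that

$$V_l\le M\big(\|v^l\|^2+\|v^{l+1}\|^2\big)=M(V_l-V_{l+2}).$$

Thus $V_{l+2}\le(1-1/M)V_l$. It follows that $\|v^k\|$ has a geometric bound, and so does $\|x^k-\bar x\|\le\sum_{i>k}\|v^i\|$. $\square$

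## 6 The Accuracy of the Limit and the Maximal Inequality

An *online method* is any deterministic rule that produces $x^k$ from $x^0$ and $T_0,\dots,T_{k-1}$. It may use complete knowledge of these operators.

A *test sequence* is a sequence of projectors onto nested closed affine subspaces, each containing the next, with nonempty intersection $C$. Test sequences are coherent. Indeed, $\|y^k-T_ky^k\|\to0$ implies that the distance from $y^k$ to each of the subspaces tends to zero.

**Theorem 6.1.** *Let $\mathcal H=L^2[0,1]$, $x^0=0$ and $0\le\varepsilon\le1/2$. Suppose that an online method satisfies*

$$\limsup_k\|x^k-P_C(x^0)\|\le\varepsilon\operatorname{dist}(x^0,C)$$

*on every test sequence.*

*i) If $\varepsilon=0$, its iterates diverge almost everywhere on some test sequence.*

*ii) If $\varepsilon>0$, there is a test sequence with $\operatorname{dist}(x^0,C)=1$ on which*

$$\Big\|\sup_k|x^k-x^0|\Big\|\ge\alpha\log(1/\varepsilon)-2,$$

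*where $\alpha$ is the constant of Theorem 2.2.*

*Proof.* Given an orthonormal system $\{\phi_i\}$ and square summable coefficients $a_i$, put

$$S_n=\sum_{i\le n}a_i\phi_i,\qquad C_n=\{x:\langle x,\phi_i\rangle=a_i\text{ for all }i\le n\}.$$

Then $P_{C_n}(0)=S_n$, and every $C_n$ contains $\sum_ia_i\phi_i$.

We choose $0=k_0<k_1<\cdots$ inductively, setting $T_k=P_{C_n}$ for $k_{n-1}\le k<k_n$. Suppose that $k_{n-1}$ has been chosen. Continuing with $P_{C_n}$ forever would give a test sequence with intersection $C_n$. On that sequence, some $k_n>k_{n-1}$ satisfies

$$\|x^{k_n}-S_n\|\le\varepsilon\|S_n\|+2^{-n}. \tag{14}$$

Because the method is online, (14) remains true whatever operators are used from index $k_n$ on.

For i), take the series of Theorem 2.2 a). By (14), $\sum_n\|x^{k_n}-S_n\|^2<\infty$, so $x^{k_n}-S_n\to0$ almost everywhere. Hence $\{x^k\}$ diverges almost everywhere.

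For ii), take the system of Theorem 2.2 b) with $N=\lfloor\varepsilon^{-2}\rfloor\ge1/\varepsilon$, and keep $P_{C_N}$ after the last stage. Then $\operatorname{dist}(0,C)=1$, and (14) gives

$$\Big\|\max_{n\le N}|x^{k_n}-S_n|\Big\|\le\Big(\sum_{n\le N}\|x^{k_n}-S_n\|^2\Big)^{1/2}\le\varepsilon\sqrt N+1\le2.$$

The triangle inequality completes the proof. $\square$

Part i) applies to the strongly convergent algorithm of [5]. So the hypotheses of Theorem 2.1 do not give almost everywhere convergence, even with exact complementarity and feasible cluster points. No online averaging or subsampling that preserves the limit can repair this.

Algorithm B with $c=\varepsilon^2/2$ attains relative accuracy $\varepsilon\le1/2$, with a maximal constant of order $1/\varepsilon$. If all cuts are stored, the lower bound in ii) can be matched.

**Theorem 6.2.** *Let $\mathcal H$ and $A$ be as in Section 2, and let $0<\varepsilon\le1/2$. There is an online method, using one evaluation of $T_k$ at iteration $k$, with the following property. For every norm-coherent $\{T_k\}\subset\mathcal T$ with $C=\bigcap_k\operatorname{Fix}T_k\neq\emptyset$, its iterates converge strongly to some $\bar x\in C$, and $Ax^k\to A\bar x$ almost everywhere. Moreover, with $d=\operatorname{dist}(x^0,C)$,*

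$$\|\bar x-P_C(x^0)\|\le\varepsilon d,\qquad\Big\|\sup_k|A(x^k-x^0)|\Big\|\le\big(39+16\log_2(1/\varepsilon)\big)\,d.$$

*Proof.* Let $m=\lceil6+4\log_2(1/\varepsilon)\rceil$ and $\eta=2^{-m}$. Run Algorithm A with $\lambda=1$ and $c=1/8$, and maintain

$$D_k=\bigcap_{l<k}H(y^l,T_ly^l),\qquad p^k=P_{D_k}(x^0),\qquad t_k=\|p^k-x^0\|^2,$$

where $D_0=\mathcal H$. Let $\tau$ be the time of the latest restart, initially $0$. If $t_{k+1}>(1+\eta)t_\tau$, replace the step by $x^{k+1}=p^{k+1}$ and start Algorithm A afresh from this point, with the remaining operators.

The sets $D_k$ decrease and contain $C$. By (1),

$$\|p^k-p^l\|^2\le t_k-t_l\quad(l\le k),\qquad t_k\le d^2. \tag{15}$$

The value $t_\tau$ is positive after the first restart and grows geometrically afterwards. Hence there are finitely many restart times $0=\tau_0<\cdots<\tau_N$. Put $\tau_{N+1}=\infty$ and $t_\infty=\lim_kt_k$.

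Theorem 5.1, applied to the last run, gives strong and almost everywhere convergence. Its proof shows that both series in Definition 2.1 converge, since the earlier runs contribute finitely many terms. Thus $\bar x\in C$.

*Accuracy.* Let $\tau_i\le n<\tau_{i+1}$. All cuts used between $\tau_i$ and $n$ contain $p^n$. By (13) and (15), the quantity (6) for this portion of the run, at $z=p^n$, is at most $t_n-t_{\tau_i}\le\eta d^2$. Then (7) gives $\|x^n-p^n\|\le2\sqrt\eta\,d$, and so $\|\bar x-x^0\|\le(1+2\sqrt\eta)d$. Since $\bar x\in C$, (1) yields

$$\|\bar x-P_C(x^0)\|^2\le\|\bar x-x^0\|^2-d^2\le8\sqrt\eta\,d^2\le\varepsilon^2d^2.$$

*Oscillation between restarts.* Let $F_i=\sup_{\tau_i\le k<\tau_{i+1}}|A(x^k-p^{\tau_i})|$. Proposition 3.2 a) with the same choice of $z$, together with (15), gives

$$\|F_i\|\le(\sqrt{32}+1)\sqrt{t_{\tau_{i+1}}-t_{\tau_i}}.$$

For $i=N$ we have used monotone convergence. Consequently,

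$$\big\|\max_iF_i\big\|\le\Big(\sum_i\|F_i\|^2\Big)^{1/2}\le7d.$$

*Oscillation of the restart points.* Number these points backwards. For $i\le N$ put $h_i=Ap^{\tau_{N-i}}$ and $b_i=t_{\tau_{N-i}}$. For $i>N$ put $h_i=Ax^0$ and $b_i=0$. Then

$$\|h_i-h_{i'}\|^2\le b_i-b_{i'}\quad(i\le i'),\qquad b_i\le(1+\eta)^{-i}d^2.$$

In particular, $b_{l2^m}\le2^{-l}d^2$ for every $l\geq0$.

Let $G_l$ be the maximum of $|h_i-h_{(l+1)2^m}|$ over the block $l2^m\le i\le(l+1)2^m$. Each difference $h_i-h_{(l+1)2^m}$ is a sum of increments, at most one from each of the $m+1$ dyadic partitions of the block. For a single partition, the squared norms of the increments add up to at most $b_{l2^m}$. The pointwise maximum of their absolute values therefore has norm at most $2^{-l/2}d$, and so $\|G_l\|\le(m+1)2^{-l/2}d$. Since $|h_i-Ax^0|\le\sum_{l\ge0}G_l$,

$$\big\|\max_i|h_i-Ax^0|\big\|\le4(m+1)d.$$

Adding the two oscillation bounds gives $(4m+11)d$, and $m\le7+4\log_2(1/\varepsilon)$. $\square$

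## 7 Concluding Remarks

With a fixed anchor, complementarity serves both to force norm convergence and to identify the limit. With a dragged anchor of small positive weight, the ascent condition alone forces convergence, in norm and almost everywhere. Complementarity is then used only to locate a feasible limit near $P_C(x^0)$.

The gain has three costs. The operator $A$ must be chosen in advance, the storage of Algorithms A and B grows logarithmically, and the limit need not equal $P_C(x^0)$. Theorem 6.1 shows that no deterministic online method can avoid the last of these in general. We do not know whether the logarithmic constant of Theorem 6.2 can be attained with logarithmic storage, or whether some online method always has finite pointwise $2$-variation and a feasible limit.
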